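\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\e}{\epsilon}
\newcommand{\HH}{\mathcal H}
\newcommand{\RR}{\mathcal R}
\newcommand{\KK}{\mathcal K}
\newcommand{\BB}{\mathcal B}
\newcommand{\MM}{\mathfrak M}
\newcommand{\weakly}{\rightharpoonup}
\DeclareMathOperator{\dev}{dev}

\begin{document}

\title{Resonance and the quasistatic limit in the optimal control of rate independent systems with quadratic energy and history variable}
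\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rate independent systems describe slowly loaded bodies, and their optimal control is commonly posed with an $H^1$-in-time cost for the load. We determine the limit of the underlying dynamic control problems as the mass $\e^2$ and the viscosity $\nu$ vanish. The setting is a Hilbert space with a coercive quadratic energy, convex dissipation, a history-dependent fatigue force, a compact load operator and zero initial data. The objective depends on the internal variable and on the load. If $\nu/\e^2\to\infty$, the limit is the rate independent control problem. If $\nu/\e^2$ has a finite limit, one obtains the control of a sweeping process on the set of undamped motions, with a second control that represents resonant loading. For three-dimensional homogeneous isotropic von Mises plasticity with kinematic hardening, this yields an exact criterion: the optimal values converge to the quasistatic one for every objective if and only if $\nu/\e^2\to\infty$ or the loads excite no eigenmode with bounded deviatoric stress. For the scalar fatigue model of Betz, with positive initial toughness, a positive terminal target and a load transmitted by an undamped mass and spring, the limit value tends to zero on long time intervals, while the rate independent value does not.
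\end{abstract}

\noindent\textbf{Key words.} rate independence, history dependence, optimal control, vanishing inertia, vanishing viscosity, resonance, sweeping process, elastoplasticity, fatigue

\smallskip
\noindent\textbf{AMS subject classifications.} 34G25, 34C29, 47H20, 49J40, 49J45, 74C05, 74R99

\section{Introduction}\label{sec:1}

We ask whether loads that are optimal for the history-dependent model
\begin{equation}\label{eq:ri}
B\ell-x-k(\HH(q))\in\partial\RR(\dot x)\quad\text{a.e.\ in }(0,T),\qquad q=Qx,\quad x(0)=0,
\end{equation}
are nearly optimal for the slowly loaded body that this model idealizes. The state $x$ lies in a Hilbert space $V$, normed so that the stored energy is $\frac12\|x\|^2-(B\ell,x)$. The load $\ell$ has values in a Hilbert space $U$ and acts through a compact operator $B$. The internal variable $q$ stands for damage or plastic strain, and $\HH(q)(t):=\int_0^tq(s)\,ds$ is its history. The dissipation $\RR$ is convex and positively homogeneous, and $k$ describes the change of toughness due to fatigue. The model of Betz \cite{betz} is the case $V=\R^n$, $Q=I$, $\|q\|^2=\alpha|q|^2$,
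\[
\RR(v)=\begin{cases}\kappa(h_0)\cdot v,&v\ge0,\\ \infty,&\text{otherwise,}\end{cases}
\qquad k(h)=\frac{\kappa(h_0+h)-\kappa(h_0)}{\alpha},
\]
where $\kappa$ is the toughness and $h_0$ the initial history. Plasticity with linear kinematic hardening is an example with $k=0$.

The control problem belonging to \eqref{eq:ri} is
\begin{equation}\label{P}\tag{P}
\left.
\begin{aligned}
\min\quad&J(q,\ell):=\Phi(q,B\ell)+\tfrac12\|\ell\|_{H^1(0,T;U)}^2\\
\text{s.t.}\quad&\ell\in H_0^1(0,T;U),\quad q\text{ is given by \eqref{eq:ri}},
\end{aligned}\quad\right\}
\end{equation}
with a continuous functional $\Phi$ that is bounded below. If the load is applied at speed $\e$ and time is rescaled to $[0,T]$, the body obeys
\begin{equation}\label{eq:dyn}
\e^2C^\star C\ddot x+\nu\,C^\star C\dot x+\partial\Psi(\e\dot x)+x+k(\HH(q))\ni B\ell,\qquad q=Qx,
\end{equation}
and we let it start from rest. Here $C^\star C$ is a possibly degenerate mass operator and $\nu\ge0$ is a viscosity acting on the massive variables. The convex potential $\Psi$ may be $\RR$ itself, or $\RR$ plus a quadratic internal viscosity. We write $(\mathrm P_{\e,\nu})$ for problem \eqref{P} with \eqref{eq:dyn} in place of \eqref{eq:ri}.

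In the absence of mass, approximating \eqref{P} by rate dependent problems is an established way to obtain optimality conditions, see \cite{sww} and, for the history-dependent case, \cite{ris,betz}. A direct approach for the scalar stop operator is given in \cite{bc}. The argument in \cite{betz} rests on the fact that the viscous states converge to the rate independent one even if the loads converge only \emph{weakly} in $H^1$ \cite[Prop.~2.8, Lem.~3.3]{betz}. This property is our starting point. With mass, the quasistatic limit has been justified for prescribed loads, for instance by Mielke, Petrov and Martins \cite{mpm}, Dal Maso and Scala \cite{ds}, and Gidoni and Riva \cite{gr}. The control of quasistatic plasticity \cite{wachsmuth} and of plasticity with fixed inertia \cite{walther} have been studied separately. We know of no earlier work that identifies the limit of the control problems as inertia vanishes.

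Results for prescribed loads do not decide this question. A load of amplitude $\e$ and frequency $1/\e$ tends uniformly to zero and has bounded cost. At resonance it can nevertheless build up a vibration of order one, which moves the internal variable and is in turn drained by it.

Let $\e,\nu\to0$ with $\nu/\e^2\to\gamma\in[0,\infty]$. A body with fixed positive damping has $\nu\sim\e$ and $\gamma=\infty$, while an undamped one has $\gamma=0$. Under Assumptions \ref{assu} and \ref{assu:phi} we prove the following.
\begin{enumerate}
\item The optimal values of $(\mathrm P_{\e,\nu})$ converge, and so do the optimal loads along subsequences, weakly in $H^1$ (Theorem \ref{thm:oc}). For $\gamma=\infty$ the limit problem is \eqref{P}. For $\gamma<\infty$ it is a problem with two controls for a sweeping process on the set of undamped motions. If $\Phi$ is locally Lipschitz, we also identify the oscillating part of the optimal loads.
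\item If $\gamma=\infty$, or if the loads excite no undamped vibration, the limit value equals the value of \eqref{P}. In all other cases the two differ by an arbitrarily large factor for suitable quadratic tracking objectives, provided that some load keeps \eqref{eq:ri}, for a set of times of positive measure, in states about which no undamped vibration is possible (Theorem \ref{thm:dich}).
\item For three-dimensional homogeneous isotropic von Mises plasticity with kinematic hardening, this proviso holds whenever $B\ne0$. Optimal control commutes with the quasistatic limit if and only if $\gamma=\infty$ or the loads excite no eigenmode with bounded deviatoric stress (Theorem \ref{thm:plast}). In particular, commutation fails for an undamped, clamped, smooth body controlled by volume forces. In antiplane shear, a reentrant corner can restore it (Example \ref{ex:sector}).
\item When the scalar model of \cite{betz} is loaded through a mass and a spring, the vibration amplitude becomes a second history variable that lowers the toughness. For $\gamma=0$ and large $T$, the gap appears already for the terminal objective of \cite{betz} (Proposition \ref{prop:fatigue}).
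\end{enumerate}
No regularity of the dynamic solutions, compactness of their orbits or safe load condition is required. This is what allows us to treat bodies with stress singularities.

Several tools are classical. We write \eqref{eq:dyn} as a monotone evolution, as is done for plasticity in \cite{walther}. Lemma \ref{lem:K} follows the ideas of Dafermos and Slemrod \cite{daf}, and oscillations are removed by a group of isometries as in Schochet's filtering method \cite{schochet}. Lemma \ref{lem:rage} plays the role that the RAGE theorem has for linear equations. Its proof combines the Krylov--Bogolyubov construction with a supremum of affine functions in the manner of Fitzpatrick \cite{fitz}. Other two-scale limits for monotone evolutions and sweeping processes can be found in \cite{ac,kmnr}.

Section \ref{sec:2} determines the limit of the states for weakly convergent loads. Section \ref{sec:3} passes to the limit in the control problems. Section \ref{sec:4} compares the result with \eqref{P} and contains the two applications.

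\subsection*{Notation}
All Hilbert spaces are real, separable and identified with their duals. Scalar products and norms are written $(\cdot,\cdot)$ and $\|\cdot\|$, and adjoints carry a star. We set $H_0^1(0,T;U):=\{\ell\in H^1(0,T;U):\ell(0)=0\}$ and $\|\ell\|_{H^1}^2=\|\ell\|_{L^2}^2+\|\dot\ell\|_{L^2}^2$. The normal cone of a closed convex set $K$ is $N_K$. The mean value of an almost periodic function is $\MM[\varphi]:=\lim_{R\to\infty}R^{-1}\int_0^R\varphi(\tau)\,d\tau$; see \cite{ap} for the basic theory. The letter $c$ denotes constants that do not depend on the index of a sequence.

\section{The control-to-state map and its slow limit}\label{sec:2}

The following hypotheses are in force from now on.

\begin{assumption}\label{assu}\leavevmode
\begin{enumerate}
\item $V,W,X,U$ are Hilbert spaces. The operators $C:V\to W$ and $Q:V\to X$ are linear and bounded, and $B:U\to V$ is linear and compact.
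\item $\Psi:V\to[0,\infty]$ is convex and lower semicontinuous with $\Psi(0)=0$. With $\Sigma:=\partial\Psi(0)$ and $\RR(v):=\sup_{\sigma\in\Sigma}(\sigma,v)$, it holds
\begin{equation}\label{eq:struct}
\Psi(v)=0\ \Longrightarrow\ Qv=0\ \Longrightarrow\ \RR(v)=0.
\end{equation}
\item $k:X\to V$ is differentiable and $k(0)=0$. Its derivative is bounded, and Lipschitz continuous on bounded sets.
\end{enumerate}
\end{assumption}

Condition \eqref{eq:struct} says that every change of $q$ dissipates energy, and that only changes of $q$ cause rate independent dissipation.

We use the following facts from \cite[Ch.~III]{brezis}. Let $M$ be maximal monotone on a Hilbert space $Z$. For $f\in L^1(0,T;Z)$ and an initial value in $\overline{D(M)}$, the inclusion $\dot z+Mz\ni f$ has a unique weak solution. By definition, this is a uniform limit of strong solutions whose right-hand sides converge to $f$ in $L^1$. Solutions are always meant in this sense. Two solutions $z,\tilde z$ with right-hand sides $f,\tilde f$ satisfy, for $s\le t$,
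\begin{align}
\|z(t)-\tilde z(t)\|&\le\|z(s)-\tilde z(s)\|+\int_s^t\|f-\tilde f\|,\label{eq:c1}\\
\tfrac12\|z(t)-\tilde z(t)\|^2&\le\tfrac12\|z(s)-\tilde z(s)\|^2+\int_s^t(f-\tilde f,z-\tilde z).\label{eq:c2}
\end{align}
An absolutely continuous solution satisfies the inclusion almost everywhere. If $M$ is a normal cone and $f\in L^2$, then $z\in H^1(0,T;Z)$. Adding a bounded linear monotone operator to $M$ preserves maximality, and such a term may be moved to the right-hand side without changing the solution.

Let $Z:=V\times W$ and
\[
Ev:=(v,0),\qquad L(w,p):=(0,p),\qquad\BB:=-EB.
\]

\begin{lemma}[Uniform stability]\label{lem:stab}
Let $M$ be maximal monotone on $Z$ with $0\in M0$, and let $\Pi$ be an orthogonal projection. For $(f,b)\in L^1(0,T;Z)\times C([0,T];V)$, the system
\begin{equation}\label{eq:gen}
\dot z+Mz\ni\Pi Ek'(h)q+f,\qquad\dot h=q=Q(E^\star z+b-k(h)),\qquad(z,h)(0)=0
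\end{equation}
has a unique solution. On bounded sets of data, the map $(f,b)\mapsto(z,h,q)$ is bounded and Lipschitz continuous into the continuous functions, with constants independent of $M$.
\end{lemma}

\begin{proof}
The expressions $q$ and $k'(h)q$ grow at most linearly in $(z,h,b)$ and are Lipschitz continuous on bounded sets. By \eqref{eq:c1}, Picard iteration gives a unique local solution. Comparison with the zero solution in \eqref{eq:c1} and Gronwall's lemma give a global bound. The same argument for the difference of two solutions gives the Lipschitz estimate. The operator $M$ enters only through \eqref{eq:c1}.
\end{proof}

Define
\[
A(w,p):=\{(-v,r)\in Z:\ Cv=p,\ C^\star r-w\in\partial\Psi(v)\}.
\]
For two elements of its graph, the pairing of the differences is $(\sigma_1-\sigma_2,v_1-v_2)\ge0$, where $\sigma_i:=C^\star r_i-w_i$. The inclusion $z+Az\ni(a_1,a_2)$ reduces to $v+C^\star Cv+\partial\Psi(v)\ni C^\star a_2-a_1$, which is solved by minimizing a strongly convex functional. Hence $A$ is maximal monotone. Its set of zeros is
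\[
\KK_0:=(-\Sigma)\times\{0\}\ni0.
\]
In the variables $w=x-B\ell+k(h)$, $p=\e C\dot x$ and $h=\HH(q)$, equation \eqref{eq:dyn} becomes the system in the next definition.

\begin{definition}[Control-to-state map]\label{def:state}
For $\ell\in H_0^1(0,T;U)$, let $(z,h,q)$ solve \eqref{eq:gen} with
\[
M=\e^{-1}A+\nu\e^{-2}L,\qquad\Pi=I,\qquad f=\BB\dot\ell,\qquad b=B\ell.
\]
The solution of \eqref{eq:dyn} is $x:=E^\star z+B\ell-k(h)$.
\end{definition}

Since $-w\in\partial\RR(\dot x)$ is equivalent to $-\dot x\in N_{-\Sigma}(w)$, problem \eqref{eq:ri} is the same system with $M=N_{\KK_0}$. We call its solution the \emph{rate independent solution}.

\subsection*{Undamped motions}

\begin{definition}
Let $M$ be maximal monotone with $0\in M0$, and let $(S_\tau)_{\tau\ge0}$ be the semigroup of $\dot z+Mz\ni0$. The \emph{undamped set} of $M$ consists of all $y\in\overline{D(M)}$ such that $\{S_\tau y:\tau\ge0\}$ is relatively compact and $S_{\tau_j}y\to y$ for some $\tau_j\to\infty$.
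\end{definition}

\begin{lemma}\label{lem:K}
The undamped set $\KK$ of $M$ is closed and convex and contains $0$. On $Y:=\overline{\operatorname{span}}\,\KK$ there is a strongly continuous orthogonal group $(O_\tau)_{\tau\in\R}$ with relatively compact orbits such that $O_\tau\KK=\KK$ for all $\tau$, and $O_\tau=S_\tau$ on $\KK$ for $\tau\ge0$.
\end{lemma}

\begin{proof}
For $y\in\KK$ let $\Gamma_y$ be the closure of its orbit. The compact set $S_\tau\Gamma_y\subset\Gamma_y$ contains $S_{s+\tau_j}y$ for large $j$, and hence $S_sy$, for every $s\ge0$. So $S_\tau\Gamma_y=\Gamma_y$.

Let $y_1,y_2\in\KK$. A nonexpansive surjection of a compact metric space is an isometry \cite[Thm.~1.6.15]{bbi}, and every point of a compact metric space is recurrent under an isometry. We apply this to $S_1\times S_1$ on $\Gamma_{y_1}\times\Gamma_{y_2}$. It follows that $\Gamma_{y_1}\subset\KK$, so that $S_\tau\KK=\KK$. It also follows that $y_1$ and $y_2$ recur along a common sequence of times. The nonincreasing function $\|S_\tau y_1-S_\tau y_2\|$ is therefore constant. By nonexpansiveness and strict convexity of the norm, $S_\tau$ is then affine on the segment $[y_1,y_2]$, and this segment lies in $\KK$. Closedness follows from $\sup_\tau\|S_\tau y-S_\tau y'\|\le\|y-y'\|$.

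Since $S_\tau0=0$, the maps $S_\tau$ preserve scalar products on $\KK$. They thus extend to surjective linear isometries of $Y$. Strong continuity and relative compactness of the orbits pass from $\KK$ to $Y$ by linearity and density.
\end{proof}

Let $P$ be the orthogonal projection onto $Y$. We extend $O_\tau$ to $Z$ as $O_\tau P$, so that $O_\tau^\star=O_{-\tau}$. Let $P_0$ be the orthogonal projection onto the space $Y_0$ of fixed vectors of the group, and put $P_1:=P-P_0$.

By Bochner's criterion, $\tau\mapsto O_\tau y$ is almost periodic, and its mean is $P_0y$. Approximation by trigonometric polynomials shows that $\tau\mapsto O_{-\tau}NO_\tau y$ is almost periodic for every bounded linear $N$ on $Z$. We denote its mean by $\overline Ny$. For $\phi\in L^2(0,T;Z)$ and $\e\to0$ we have
\begin{equation}\label{eq:mean}
O_{\pm t/\e}\,\phi\weakly P_0\phi,\qquad O_{-t/\e}NO_{t/\e}\,\phi\weakly\overline N\phi\qquad\text{in }L^2(0,T;Z).
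\end{equation}
This is clear for step functions and follows in general by density.

Except in Lemma \ref{lem:rage} and Proposition \ref{prop:av}, the symbols $\KK$, $O_\tau$, $P_0$, $P_1$ refer from now on to $M=A$. By convexity, $P_0\KK=\KK\cap Y_0$, and this is the set of rest points of $A$. Hence
\begin{equation}\label{eq:P0}
P_0\KK=\KK_0,\qquad Y_0=\overline{\operatorname{span}}\,\Sigma\times\{0\}.
\end{equation}
We call $y\in\KK$ \emph{smooth} if $\tau\mapsto O_\tau y$ is of class $C^\infty$. Smooth elements are dense in $\KK$, because $\int\rho(s)O_sy\,ds\in\KK$ for every nonnegative mollifier $\rho$.

\begin{lemma}\label{lem:mech}\leavevmode
\begin{enumerate}
\item If $y\in\KK$ is smooth and $(w,p)(\tau):=O_\tau y$, then $p=C\dot w$, $\Psi(\dot w)=0$ and $-C^\star\dot p-w\in\Sigma$.
\item $QE^\star O_\tau y=QE^\star y=QE^\star P_0y$ for all $y\in Y$.
\item The undamped set of $A+L$ is $\KK_0$. If $C=0$, or if $\Psi$ vanishes only at $0$, then also $\KK=\KK_0$.
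\end{enumerate}
\end{lemma}

\begin{proof}
Let $z=(w,p)$ be a smooth orbit in the undamped set of $A+\theta L$, where $\theta\in\{0,1\}$. With $v:=\dot w$ we have $p=Cv$ and $\sigma:=-C^\star(\dot p+\theta p)-w\in\partial\Psi(v)$. Since $\|z\|$ is constant,
\[
0=-(\dot z,z)=(\sigma,v)+\theta\|p\|^2\ge\Psi(v)+\theta\|p\|^2.
\]
Thus $(\sigma,v)=\Psi(v)=0$ and $\theta p=0$. The subgradient inequality now gives $\sigma\in\Sigma$, which proves the first claim. By \eqref{eq:struct}, $Qw$ is constant. The second claim follows by density, linearity and averaging.

If $\theta=1$ or $C=0$, then $p=0$ and $\sigma=-w$. For all $s,\tau$ we have $-(w(s),v(\tau))\le\Psi(v(\tau))=0$, with equality at $s=\tau$. Differentiating in $s$ at $s=\tau$ gives $v(\tau)=0$. If $\Psi$ vanishes only at $0$, then $v=0$ directly. In each case $z$ is a constant in $\KK_0$, and we conclude by density. The reverse inclusions are clear.
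\end{proof}

Two symmetric nonnegative operators describe the averaged effect of the viscosity and of the loads. They are $\overline L$ and $G:=P_1\overline{\BB\BB^\star}P_1$, that is,
\begin{equation}\label{eq:G}
(\overline Ly,y)=\MM\big[\|LO_\tau y\|^2\big],\qquad(Gy,y)=\MM\big[\|\BB^\star O_\tau P_1y\|^2\big].
\end{equation}
Both vanish on $Y_0$. A nonnegative almost periodic function with mean zero vanishes identically. Therefore
\begin{equation}\label{eq:G0}
G=0\quad\Longleftrightarrow\quad\tau\mapsto\BB^\star O_\tau y\ \text{ is constant for every }y\in\KK.
\end{equation}
This is what we mean by saying that the loads excite no undamped vibration.

\subsection*{Passage to the limit}

The first step shows that approximate orbits spend most of their time weakly close to the undamped set. Note that the semigroup need not be weakly continuous.

\begin{lemma}\label{lem:rage}
Let $M$ be maximal monotone with $0\in M0$, with semigroup $S_\tau$ and undamped set $\KK$. Let $D$ be the intersection of $\overline{D(M)}$ with a closed ball around $0$. Let $\e_n\searrow0$, and let $z_n:[0,T]\to D$ be continuous with
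\begin{equation}\label{eq:pseudo}
\int_0^{T-\e_n}\|z_n(t+\e_n)-S_1z_n(t)\|\,dt\to0.
\end{equation}
Then $\int_0^T\psi(z_n(t))\,dt\to0$ for every weakly continuous $\psi:D\to[0,\infty)$ that vanishes on $\KK\cap D$.
\end{lemma}

\begin{proof}
With the weak topology, $D$ is compact and metrizable, and its Borel sets are those of the norm topology. Moreover, $S_1D\subset D$. Let $\pi_n$ be the image of the normalized Lebesgue measure on $(0,T-\e_n)$ under $t\mapsto(z_n(t),z_n(t+\e_n))$. It suffices to consider a subsequence along which $\pi_n$ converges weakly-$\star$ to a probability measure $\pi$ on $D\times D$. For every bounded Borel function $\varphi$,
\begin{equation}\label{eq:tele}
\int\big(\varphi(z')-\varphi(z)\big)\,d\pi_n(z,z')=O(\e_n).
\end{equation}
Hence the two marginals of $\pi$ are the same measure $\mu$. We have to show that $\mu(\KK\cap D)=1$.

For $a\in D$, the function
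\[
\varphi_a(z,z'):=\|z'-S_1a\|^2-\|z-a\|^2+\|z\|^2-\|z'\|^2
\]
is affine and weakly continuous. Since $\|z-a\|\ge\|S_1z-S_1a\|$, we have, uniformly in $a$,
\[
\varphi_a(z,z')\le c\,\|z'-S_1z\|+\|z\|^2-\|z'\|^2.
\]
Let $\{a_i\}$ be norm dense in $D$. By \eqref{eq:pseudo} and \eqref{eq:tele}, $\int\max_{i\le j}\varphi_{a_i}\,d\pi\le0$ for every $j$. We let $j\to\infty$ and use $\sup_i\varphi_{a_i}(z,z')\ge\varphi_z(z,z')$. This gives
\[
\int\big(\|z'-S_1z\|^2+\|z\|^2-\|z'\|^2\big)\,d\pi\le0.
\]
The last two terms cancel because the marginals agree. So $z'=S_1z$ holds $\pi$-a.e., and $\mu$ is invariant under $S_1$.

Let $y$ belong to the support of $\mu$ for the norm topology, which has full measure by separability. Write $D_\delta(y)$ for open balls in $D$. Invariance and nonexpansiveness give
\[
\mu(D_\delta(S_jy))\ge\mu(D_\delta(y))>0\qquad\forall\,j\in\mathbb N,\ \delta>0.
\]
Thus $\{S_jy\}$ has no infinite $2\delta$-separated subset and is relatively compact. By joint continuity of the semigroup, so is $\{S_\tau y:\tau\ge0\}$. By Poincar\'e's recurrence theorem, some point of $D_\delta(y)$ returns to $D_\delta(y)$ infinitely often. Hence $\|S_jy-y\|<2\delta$ for infinitely many $j$, and $y\in\KK$.
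\end{proof}

\begin{proposition}[Averaging]\label{prop:av}
Let $M$, $\KK$, $\e_n$ be as in Lemma \ref{lem:rage}, let $O_\tau$ be the group of $M$, and put $O^n(t):=O_{t/\e_n}$. Let $M_n$ be maximal monotone operators with the same domain as $M$, such that $O^n(\cdot)a$ solves $\dot z+M_nz\ni0$ for every $a\in\KK$. Let $f_n=\BB u_n+e_n$, where $\{u_n\}$ is bounded in $L^2(0,T;U)$ and the measurable functions $e_n$ take values in a fixed compact subset of $Z$. Suppose that $(O^n)^\star f_n\weakly f$ in $L^2(0,T;Z)$ and that the solutions of
\[
\dot z_n+M_nz_n\ni f_n,\qquad z_n(0)=0,
\]
satisfy \eqref{eq:pseudo}. Then $z_n-O^ny\to0$ in $C([0,T];Z)$, where $\dot y+N_\KK(y)\ni f$ and $y(0)=0$.
\end{proposition}

\begin{proof}
Since $y$ is unique, we may pass to subsequences. By \eqref{eq:c1}, all $z_n$ take values in a set $D$ as in Lemma \ref{lem:rage}. Put $\eta_n:=(O^n)^\star z_n$ and, for $a\in\KK$,
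\[
d_n(t,a):=\tfrac12\|z_n(t)-O^n(t)a\|^2=\tfrac12\|z_n(t)\|^2-(\eta_n(t),a)+\tfrac12\|a\|^2.
\]
By \eqref{eq:c2},
\begin{equation}\label{eq:dn}
d_n(t,a)-d_n(s,a)\le\int_s^t(f_n,z_n-O^na)\qquad\text{for }s\le t.
\end{equation}

\emph{Step 1: compactness.} The functions $d_n(\cdot,a)$ are uniformly bounded, and by \eqref{eq:dn} so are their positive variations. Hence $(\eta_n,a)=d_n(\cdot,0)-d_n(\cdot,a)+\frac12\|a\|^2$ is bounded in $BV[0,T]$. We apply Helly's theorem for $a$ in a countable dense subset of $\KK$. Since $\eta_n$ is bounded with values in $Y$, a subsequence satisfies
\[
\eta_n(t)\weakly\eta(t)\qquad\forall\,t\in[0,T].
\]

\emph{Step 2: $\eta(t)\in\KK$ almost everywhere.} The set $\KK\cap D$ is bounded, closed, convex and invariant under the group. Let $s$ be its support function and let $\phi\in Y$. The function
\[
\psi(z):=\sup_{\tau\in\R}\big((z,O_\tau\phi)-s(\phi)\big)^+
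\]
vanishes on $\KK\cap D$. It is weakly continuous on $D$, since the orbit of $\phi$ is relatively compact. As $((\eta_n,\phi)-s(\phi))^+\le\psi(z_n)$, Lemma \ref{lem:rage} yields $(\eta,\phi)\le s(\phi)$ almost everywhere. A countable dense set of vectors $\phi$ gives the claim.

\emph{Step 3: the remainder does no work.} Let
\[
r_n:=z_n-O^n\eta=(I-P)z_n+O^n(\eta_n-\eta)
\]
and fix $\phi\in Z$. Lemma \ref{lem:rage} with $\psi(z)=|((I-P)z,\phi)|^2$ shows that $((I-P)z_n,\phi)\to0$ in $L^2(0,T)$. Moreover, $(\eta_n-\eta,(O^n)^\star\phi)\to0$ pointwise and boundedly, because weak convergence is uniform on compact sets of test vectors. Thus $(r_n,\phi)\to0$ in $L^2(0,T)$. Using finite nets, we obtain $\sup_{\phi\in K}|(r_n,\phi)|\to0$ in $L^2(0,T)$ for every compact $K\subset Z$. Since $\BB$ is compact, it follows that
\[
\int_0^T|(f_n,r_n)|\,dt\to0.
\]

\emph{Step 4: conclusion.} Recall that $y\in H^1(0,T;Z)$. For a partition $\{t_i\}$ of $[0,t]$, \eqref{eq:dn} and the formula for $d_n$ give
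\[
d_n(t_{i+1},y(t_{i+1}))-d_n(t_i,y(t_i))\le\int_{t_i}^{t_{i+1}}(f_n,z_n-O^ny(t_i))+(\dot y,y-\eta_n(t_{i+1})).
\]
We sum over $i$ and refine the partition, with $n$ fixed. As $y$ and $\eta_n$ are continuous,
\[
d_n(t,y(t))\le\int_0^t(f_n,r_n)+((O^n)^\star f_n,\eta-y)+(\dot y,y-\eta_n).
\]
The right-hand side converges to $\int_0^t(f-\dot y,\eta-y)$. The convergence is uniform in $t$, since the integrands are bounded in $L^2(0,T)$. The limit is nonpositive, because $f-\dot y\in N_\KK(y)$ and $\eta\in\KK$ almost everywhere.
\end{proof}

For the rest of the paper we fix sequences with
\begin{equation}\label{eq:scal}
\e_n\searrow0,\qquad0\le\nu_n\to0,\qquad\gamma_n:=\nu_n/\e_n^2\to\gamma\in[0,\infty].
\end{equation}
With the group of $A$, we define $\Lambda_n:L^2(0,T;Z)\to L^2(0,T;U)$ by
\[
(\Lambda_n\phi)(t):=\BB^\star O_{t/\e_n}P_1\phi(t).
\]
By \eqref{eq:mean}, all $\phi\in L^2(0,T;Z)$ and $u\in L^2(0,T;U)$ satisfy
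\begin{equation}\label{eq:Lam}
\Lambda_n\phi\weakly0,\qquad\Lambda_n^\star u\weakly0,\qquad\Lambda_n^\star\Lambda_n\phi\weakly G\phi,\qquad\|\Lambda_n\phi\|_{L^2}\to\|G^{1/2}\phi\|_{L^2}.
\end{equation}
For $\gamma<\infty$ and $g\in L^2(0,T;Z)$, the \emph{limit system} is
\begin{equation}\label{eq:lim}
\begin{gathered}
\dot y+\gamma\overline Ly+N_\KK(y)\ni P_0\big(Ek'(h)q+\BB\dot\ell\,\big)+g,\\
\dot h=q=Q(E^\star y+B\ell-k(h)),\qquad(y,h)(0)=0.
\end{gathered}
\end{equation}
It is of the form \eqref{eq:gen} and thus uniquely solvable.

\begin{theorem}[Limit of the states]\label{thm:state}
Let $\ell_n\weakly\ell$ in $H_0^1(0,T;U)$, and let $(z_n,h_n,q_n)$ be given by Definition \ref{def:state} with data $\e_n,\nu_n,\ell_n$.
\begin{enumerate}
\item If $\gamma=\infty$, then $(z_n,h_n,q_n)$ converges uniformly to the rate independent solution with load $\ell$.
\item Let $\gamma<\infty$ and $\Lambda_n^\star\dot\ell_n\weakly g$ in $L^2(0,T;Z)$, which always holds along a subsequence. Then
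\[
z_n-O_{t/\e_n}y\to0,\qquad h_n\to h,\qquad q_n\to q\qquad\text{uniformly on }[0,T],
\]
where $(y,h,q)$ solves \eqref{eq:lim}.
\end{enumerate}
\end{theorem}

\begin{proof}
By the compactness of $B$ and the Arzel\`a--Ascoli theorem, $B\ell_n\to B\ell$ uniformly.

Let $\gamma<\infty$, and let $\tilde z_n$ solve
\[
\dot{\tilde z}_n+\e_n^{-1}A\tilde z_n\ni f_n:=\BB\dot\ell_n+Ek'(h)q-\gamma LO^ny,\qquad\tilde z_n(0)=0.
\]
The last two terms of $f_n$ take values in a fixed compact set. By \eqref{eq:mean},
\[
(O^n)^\star f_n\weakly P_0(\BB\dot\ell+Ek'(h)q)+g-\gamma\overline Ly.
\]
By \eqref{eq:c1}, the integral in \eqref{eq:pseudo} for $\tilde z_n$ is at most $\e_n\|f_n\|_{L^1}$. Proposition \ref{prop:av} with $M=A$ and $M_n=\e_n^{-1}A$ gives $\tilde z_n-O^ny\to0$ uniformly.

In view of Lemma \ref{lem:mech}(2), the triple $(\tilde z_n,h,q)$ solves \eqref{eq:gen} with $M=\e_n^{-1}A+\gamma_nL$, $\Pi=I$ and the data
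\[
f=\BB\dot\ell_n+L(\gamma_n\tilde z_n-\gamma O^ny),\qquad b=B\ell+E^\star(O^ny-\tilde z_n).
\]
These differ from $(\BB\dot\ell_n,B\ell_n)$ by terms that tend to zero uniformly. Lemma \ref{lem:stab} proves the second assertion.

Let $\gamma=\infty$, and let $(y,h,q)$ be the rate independent solution. Take $M=A+L$, $M_n=\e_n^{-1}A+\gamma_nL$ and $f_n=\BB\dot\ell_n+Ek'(h)q$, and let $\tilde z_n$ solve $\dot{\tilde z}_n+M_n\tilde z_n\ni f_n$ with $\tilde z_n(0)=0$. By Lemma \ref{lem:mech}(3), the undamped set of $M$ is $\KK_0$. Its points are zeros of every $M_n$, and the group of $M$ is the identity on $Y_0$.

The functions $\tilde z_n$ are uniformly bounded. Estimate \eqref{eq:c2} for the operator $\e_n^{-1}A$ then gives $\gamma_n\|L\tilde z_n\|_{L^2}^2\le c$. Since
\[
\dot{\tilde z}_n+\e_n^{-1}M\tilde z_n\ni f_n+(\e_n^{-1}-\gamma_n)L\tilde z_n,
\]
the integral in \eqref{eq:pseudo} is at most
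\[
\e_n\|f_n\|_{L^1}+(1+\e_n\gamma_n)\|L\tilde z_n\|_{L^1}\le c\,(\e_n+\gamma_n^{-1/2}+\nu_n^{1/2})\to0.
\]
Because $N_{\KK_0}(y)+Y_0^\perp=N_{\KK_0}(y)$, the limit given by Proposition \ref{prop:av} is $y$. So $\tilde z_n\to y$ uniformly. We conclude by Lemma \ref{lem:stab} as before, now with $f=\BB\dot\ell_n$ and $b=B\ell+E^\star(y-\tilde z_n)$.
\end{proof}

\begin{corollary}\label{cor:ri}\leavevmode
\begin{enumerate}
\item For $g=0$, the solution of \eqref{eq:lim} is the rate independent solution. In particular, the states in Theorem \ref{thm:state} converge to it if $G=0$ or if $\ell_n\to\ell$ strongly in $H^1$.
\item The rate independent solution map takes weakly convergent sequences in $H_0^1(0,T;U)$ to uniformly convergent ones.
\end{enumerate}
\end{corollary}

\begin{proof}
For the rate independent solution we have $\overline Ly=0$. The vector $\lambda:=P_0(Ek'(h)q+\BB\dot\ell)-\dot y$ lies in $Y_0\cap N_{\KK_0}(y)$. By \eqref{eq:P0}, $(\lambda,a-y)=(\lambda,P_0a-y)\le0$ for all $a\in\KK$. So \eqref{eq:lim} holds with $g=0$. In the two special cases, $g=0$ follows from \eqref{eq:G0} and \eqref{eq:Lam}, respectively.

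For the second claim let $\ell_j\weakly\ell$. By Theorem \ref{thm:state}(1) for the fixed load $\ell_j$, we can choose $\e=\nu$, decreasing to zero with $j$, so small that the dynamic and rate independent solutions for $\ell_j$ differ by at most $1/j$. Now apply Theorem \ref{thm:state}(1) to the sequence $\{\ell_j\}$.
\end{proof}

\section{Optimal control}\label{sec:3}

\begin{assumption}\label{assu:phi}
The functional $\Phi:C([0,T];X\times V)\to\R$ is continuous and bounded below.
\end{assumption}

This includes $\Phi=j(q)+\frac12\|q(T)-q_d\|^2$ as in \cite{betz}, provided $j$ is bounded below. For $\gamma<\infty$ we introduce the problem
\begin{equation}\label{Pg}\tag{$\mathrm P_\gamma$}
\left.
\begin{aligned}
\min\quad&J(q,\ell)+\tfrac12\|\zeta\|_{L^2(0,T;Z)}^2\\
\text{s.t.}\quad&(\ell,\zeta)\in H_0^1(0,T;U)\times L^2(0,T;Z),\\
&q\text{ is given by \eqref{eq:lim} with }g=G^{1/2}\zeta.
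\end{aligned}\quad\right\}
\end{equation}
We set $(\mathrm P_\infty):=\eqref{P}$, with the convention $\zeta=0$. Loads $\ell_n$ with dynamic states $q_n$ are called \emph{almost optimal} if $J(q_n,\ell_n)-\inf(\mathrm P_{\e_n,\nu_n})\to0$.

\begin{theorem}[Limit of the control problems]\label{thm:oc}
Let Assumptions \ref{assu} and \ref{assu:phi} and \eqref{eq:scal} hold. Then \eqref{Pg} has a solution and
\[
\inf(\mathrm P_{\e_n,\nu_n})\to\min(\mathrm P_\gamma).
\]
Every almost optimal sequence has a subsequence with
\[
\ell_n\weakly\ell\ \text{ in }H^1(0,T;U),\qquad q_n\to q\ \text{ in }C([0,T];X),\qquad\|\ell_n-\ell\|_{H^1}\to\|\zeta\|_{L^2},
\]
where $(\ell,\zeta)$ is a solution of \eqref{Pg} with state $q$. If $\gamma<\infty$ and $\Phi$ is locally Lipschitz, then $\zeta=G^{1/2}\xi$ for a multiplier $\xi\in L^\infty(0,T;Z)$, and along this subsequence
\begin{equation}\label{eq:corr}
\dot\ell_n-\dot\ell-\BB^\star O_{t/\e_n}P_1\xi\to0\qquad\text{in }L^2(0,T;U).
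\end{equation}
\end{theorem}

\begin{proof}
\emph{Upper bound.} Let $\gamma<\infty$, $\ell\in H_0^1(0,T;U)$ and $\phi\in L^2(0,T;Z)$. Define
\[
\ell_n(t):=\ell(t)+\int_0^t\Lambda_n\phi\,ds.
\]
By \eqref{eq:mean} and the compactness of $\BB^\star$, $\ell_n\to\ell$ pointwise and in $L^2(0,T;U)$. From \eqref{eq:Lam} we get
\[
\ell_n\weakly\ell\ \text{ in }H^1,\qquad\Lambda_n^\star\dot\ell_n\weakly G\phi,\qquad\|\ell_n\|_{H^1}^2\to\|\ell\|_{H^1}^2+\|G^{1/2}\phi\|_{L^2}^2.
\]
By Theorem \ref{thm:state}, $J(q_n,\ell_n)$ converges to the cost of $(\ell,G^{1/2}\phi)$ in \eqref{Pg}. The controls $G^{1/2}\phi$ are dense in the orthogonal complement of $\ker G^{1/2}$ in $L^2(0,T;Z)$. A component of $\zeta$ in this kernel only increases the cost, and the cost is continuous in $\zeta$ by Lemma \ref{lem:stab}. Hence
\begin{equation}\label{eq:upper}
\limsup_{n\to\infty}\ \inf(\mathrm P_{\e_n,\nu_n})\le\inf(\mathrm P_\gamma).
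\end{equation}
For $\gamma=\infty$ the same follows with $\ell_n=\ell$.

\emph{Lower bound.} An almost optimal sequence is bounded in $H^1$, since $\Phi$ is bounded below. From any subsequence we extract a further one with $\ell_n\weakly\ell$, $\|\ell_n-\ell\|_{H^1}\to\delta$ and $\Lambda_n^\star\dot\ell_n\weakly g$. Let $\gamma<\infty$. By \eqref{eq:Lam},
\[
|(g,\phi)_{L^2}|=\lim_{n\to\infty}|(\dot\ell_n-\dot\ell,\Lambda_n\phi)_{L^2}|\le\delta\,\|G^{1/2}\phi\|_{L^2}\qquad\forall\,\phi\in L^2(0,T;Z).
\]
The Riesz theorem provides $\zeta$ with $g=G^{1/2}\zeta$ and $\|\zeta\|_{L^2}\le\delta$. For $\gamma=\infty$ we take $\zeta=0$. In both cases Theorem \ref{thm:state} shows that $q_n$ converges uniformly to the state $q$ of $(\ell,\zeta)$, and
\[
\lim_{n\to\infty}J(q_n,\ell_n)=J(q,\ell)+\tfrac12\delta^2\ge J(q,\ell)+\tfrac12\|\zeta\|_{L^2}^2\ge\inf(\mathrm P_\gamma).
\]
By \eqref{eq:upper}, equality holds throughout. Thus $(\ell,\zeta)$ is optimal, $\delta=\|\zeta\|_{L^2}$, and the whole sequence of optimal values converges.

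\emph{The oscillating part.} Let $\gamma<\infty$ and let $\Phi$ be locally Lipschitz. We compare $\zeta$ with $\zeta+s\zeta'$, use Lemma \ref{lem:stab}, and let $s\to0$ from both sides. This gives
\[
|(\zeta,\zeta')_{L^2}|\le c\,\|G^{1/2}\zeta'\|_{L^1}\qquad\forall\,\zeta'\in L^2(0,T;Z).
\]
As in the construction of the multiplier in \cite{betz}, we apply the Hahn--Banach theorem. It yields $\xi\in L^\infty(0,T;Z)$ with $\zeta=G^{1/2}\xi$. Since $(g,\xi)_{L^2}=\|\zeta\|_{L^2}^2=\delta^2$, we obtain from \eqref{eq:Lam}
\[
\limsup_{n\to\infty}\|\dot\ell_n-\dot\ell-\Lambda_n\xi\|_{L^2}^2\le\delta^2-2(g,\xi)_{L^2}+\|G^{1/2}\xi\|_{L^2}^2=0.\qedhere
\]
\end{proof}

\begin{remark}
By \eqref{eq:corr}, the optimal loading rate is asymptotically a slow part plus modulated oscillations at the frequencies of the undamped motions. The choice $\zeta=0$ and Corollary \ref{cor:ri} show that always $\min(\mathrm P_\gamma)\le\min\eqref{P}$. If the inequality is strict, then no solution of \eqref{P} is almost optimal for the dynamic problems, because its dynamic cost tends to $\min\eqref{P}$.
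\end{remark}

\section{Comparison with the rate independent control problem}\label{sec:4}

\begin{definition}
We say that \emph{optimal control commutes with the quasistatic limit} if
\[
\inf(\mathrm P_{\e_n,\nu_n})\to\min\eqref{P}
\]
for every $\Phi$ satisfying Assumption \ref{assu:phi}. An equilibrium $\bar y\in\KK_0$ is \emph{locked} if $y\in\KK$ and $P_0y=\bar y$ imply $y=\bar y$.
\end{definition}

Thus no undamped vibration takes place about a locked equilibrium. The hypothesis on locked states in the next theorem excludes, for instance, an oscillator that is not coupled to the internal variable at all.

\begin{theorem}\label{thm:dich}
Let Assumption \ref{assu} and \eqref{eq:scal} hold.
\begin{enumerate}
\item If $\gamma=\infty$ or $G=0$, then optimal control commutes with the quasistatic limit. Almost optimal loads converge along subsequences, strongly in $H^1$, to solutions of \eqref{P}.
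\item Let $\gamma<\infty$ and $G\ne0$. Suppose that, for some load $\ell_d$, the rate independent solution $y^0(t)$ is locked for all $t$ in a set $I$ of positive measure. Then there is $\hat q\in C([0,T];X)$ such that, for the objectives
\[
\Phi_N(q,B\ell):=\tfrac N2\|q-\hat q\|_{L^2(0,T;X)}^2+\tfrac N2\|B\ell-B\ell_d\|_{L^2(0,T;V)}^2,
\]
$\min(\mathrm P_\gamma)$ stays bounded as $N\to\infty$, while $\min\eqref{P}\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $G=0$, every solution of \eqref{Pg} has $\zeta=0$. So the first part follows from Theorem \ref{thm:oc} and Corollary \ref{cor:ri}.

For the second part, choose $a\in\KK$ with $(Ga,a)>0$. For $j=0,1,2,\dots$ let $(y^j,h^j,q^j)$ solve \eqref{eq:lim} with the load $\ell_d$ and the constant $g=jGa$. For $j=0$ this is the rate independent solution. We claim that $q^j\ne q^0$ for some $j$.

Suppose not. Then $h^j=h^0$, and Lemma \ref{lem:mech}(2) gives $QE^\star(P_0y^j-y^0)=0$. By \eqref{eq:struct}, $\Sigma$ is orthogonal to $\ker Q$, so that $QE^\star$ is injective on $Y_0$, see \eqref{eq:P0}. Hence $P_0y^j=y^0$. On $I$ this implies $y^j=y^0$, and thus $\dot y^j=\dot y^0$ almost everywhere in $I$. Put $\lambda:=P_0(Ek'(h^0)q^0+\BB\dot\ell_d)-\dot y^0$. At almost every $t\in I$ we obtain $\lambda(t)+jGa\in N_\KK(y^0(t))$ for all $j$. Testing with $a$ and using $Gy^0=0$ yields
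\[
(\lambda(t),a-y^0(t))+j\,(Ga,a)\le0\qquad\forall\,j\in\mathbb N,
\]
which is impossible.

Fix $j$ with $\hat q:=q^j\ne q^0$. The cost of $(\ell_d,jG^{1/2}a)$ in \eqref{Pg} does not depend on $N$. The value $\min\eqref{P}$ is nondecreasing in $N$. If it were bounded, a subsequence of minimizers would converge weakly to a load $\ell$ with $B\ell=B\ell_d$, and their states would tend to $\hat q$ in $L^2$. By Corollary \ref{cor:ri}(2), these states tend to $q^0$, a contradiction.
\end{proof}

\subsection*{Elastoplasticity}

Let $\Omega\subset\R^3$ be a bounded connected Lipschitz domain and let $\Gamma_D\subset\partial\Omega$ be nonempty and relatively open. Let $H_D^1$ be the space of fields in $H^1(\Omega;\R^3)$ that vanish on $\Gamma_D$. Let $X$ be the space of trace-free symmetric matrix fields in $L^2$, and put $V:=H_D^1\times X$ and $W:=L^2(\Omega;\R^3)$. We write $e(u)$ for the symmetric gradient and $\mathbb Ce=2\mu e+\lambda(\operatorname{tr}e)I$, with constants $\mu>0$ and $\lambda\ge0$. For $x=(u,q)$ we set $Cx:=u$, $Qx:=q$, $k:=0$ and
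\begin{gather*}
\|x\|^2:=\int_\Omega\mathbb C(e(u)-q):(e(u)-q)+\alpha|q|^2,\\
\Psi(x):=\int_\Omega\sigma_0|q|+\tfrac\vartheta2|q|^2,\qquad(B\ell,x):=(\ell,Fu)_U.
\end{gather*}
Here $\alpha,\sigma_0>0$ and $\vartheta\ge0$ are constants, and $F:H_D^1\to U$ is linear and compact. Volume forces and tractions in $L^2$ correspond to a restriction and a trace operator $F$. By Korn's inequality, Assumption \ref{assu} holds. Then \eqref{eq:dyn} is dynamic von Mises plasticity with kinematic hardening (viscoplasticity if $\vartheta>0$), and \eqref{eq:ri} is its quasistatic version.

An \emph{eigenmode} is a field $\phi\in H_D^1\setminus\{0\}$ such that, for some $\omega>0$,
\begin{equation}\label{eq:eig}
\int_\Omega\mathbb Ce(\phi):e(v)=\omega^2\int_\Omega\phi\cdot v\qquad\forall\,v\in H_D^1.
\end{equation}
Its deviatoric stress is $2\mu\dev e(\phi)$.

\begin{theorem}\label{thm:plast}
For this model and sequences as in \eqref{eq:scal}, the following are equivalent.
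\begin{enumerate}
\item Optimal control commutes with the quasistatic limit.
\item $\gamma=\infty$, or $F\phi=0$ for every eigenmode $\phi$ with $\dev e(\phi)\in L^\infty(\Omega)$.
\end{enumerate}
If they fail, the conclusion of Theorem \ref{thm:dich}(2) holds.
\end{theorem}

\begin{proof}
\emph{Step 1: undamped motions.} For $w=(u,q)\in V$ put $\chi(w):=2\mu\dev e(u)-(2\mu+\alpha)q$. For $r\in W$, the relation $-C^\star r-w\in\Sigma$ means
\begin{equation}\label{eq:Sig}
\int_\Omega r\cdot v+\mathbb C(e(u)-q):e(v)=0\quad\forall\,v\in H_D^1,\qquad|\chi(w)|\le\sigma_0\ \text{ a.e.}
\end{equation}
Let $y\in\KK$ and $w(\tau)=(u(\tau),q):=E^\star O_\tau y$. The component $q$ is constant by Lemma \ref{lem:mech}(2). For $\omega>0$ and $\theta\in\R$, consider the Fourier coefficient
\[
\phi:=\MM[\cos(\omega\tau+\theta)\,u(\tau)],
\]
and put $\bar\chi:=\chi(E^\star P_0y)$. If $y$ is smooth, then \eqref{eq:Sig} holds with $r=\ddot u$ by Lemma \ref{lem:mech}(1). Multiplying by the cosine and averaging shows that $\phi$ satisfies \eqref{eq:eig}. Moreover,
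\[
\bar\chi\pm2\mu\dev e(\phi)=\MM\big[(1\pm\cos(\omega\tau+\theta))\,\chi(w(\tau))\big].
\]
The weights are nonnegative with mean one, so both fields are bounded by $\sigma_0$ almost everywhere. The parallelogram law gives
\begin{equation}\label{eq:par}
|\bar\chi|^2+4\mu^2|\dev e(\phi)|^2\le\sigma_0^2\qquad\text{a.e.\ in }\Omega.
\end{equation}
Since $\phi$ and $\bar\chi$ depend continuously on $y$, \eqref{eq:eig} and \eqref{eq:par} hold for every $y\in\KK$.

\emph{Step 2: $G=0$ if and only if $F$ annihilates all eigenmodes with bounded deviatoric stress.} Assume the latter. By Step 1, the almost periodic function $\BB^\star O_\tau y=-Fu(\tau)$ has no Fourier coefficient at a nonzero frequency. It is therefore constant, and $G=0$ by \eqref{eq:G0}.

Conversely, let $\phi$ be such an eigenmode with $F\phi\ne0$. For small $s>0$, the function $w(\tau)=(s\cos(\omega\tau)\phi,0)$ satisfies \eqref{eq:Sig} with $r=C\ddot w$, and $\partial\Psi(\dot w)=\Sigma$. Hence $(w,C\dot w)$ is a periodic orbit of $A$. It lies in $\KK$, and $G\ne0$ by \eqref{eq:G0}.

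\emph{Step 3: $\bar y\in\KK_0$ is locked if $|\chi(E^\star\bar y)|=\sigma_0$ on a set of positive measure.} Let $y\in\KK$ with $P_0y=\bar y$, and let $\phi$ be any of the coefficients from Step 1. By \eqref{eq:par}, $\dev e(\phi)$ vanishes on a set of positive measure. As a solution of an elliptic system with constant coefficients, $\phi$ is real analytic in $\Omega$. Thus $e(\phi)=\psi I$ in all of $\Omega$, with a scalar function $\psi$.

Now \eqref{eq:eig} gives $\omega^2\phi=-(2\mu+3\lambda)\nabla\psi$. So $\nabla\phi$ is symmetric and equals $\psi I$. For $i\ne j$ we get $\partial_j\psi=\partial_j\partial_i\phi_i=\partial_i\partial_j\phi_i=0$, whence $\phi=0$. Therefore $w(\tau)$ is constant. By Lemma \ref{lem:mech}(1), applied to mollifications of $y$, the momentum vanishes. Thus $y=P_0y=\bar y$.

\emph{Step 4: if $F\ne0$, some load produces locked states.} Choose $\ell_0\in U$ such that $v\mapsto(\ell_0,Fv)$ is not zero, and let $u_0\ne0$ be the purely elastic displacement for this load. Suppose that the rate independent solutions for the loads $\ell(t)=st\,\ell_0$ have $q\equiv0$ for all $s>0$. Then $x=(st\,u_0,0)$. Since $\chi(B\ell)=0$, we get $2\mu st\,|\dev e(u_0)|\le\sigma_0$ for all $s$, that is, $\dev e(u_0)=0$.

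In three dimensions, the solutions of $\dev e(u)=0$ are the conformal Killing fields, which are polynomials of degree at most two. If such a field vanishes on $\Gamma_D$, then its gradient has the form $a\otimes\mathrm n$ at almost every point of $\Gamma_D$, where $\mathrm n$ is the normal. The condition $\dev\operatorname{sym}(a\otimes\mathrm n)=0$ forces $a=0$. So its first derivatives, which are again conformal Killing fields, vanish on $\Gamma_D$. Repeating the argument gives $u_0=0$, a contradiction.

Hence, for some load, $\dot q(t)\ne0$ on a set of times of positive measure. At almost every such time, \eqref{eq:ri} gives $\int_\Omega\chi(w):\dot q=\int_\Omega\sigma_0|\dot q|$ with $w=x-B\ell$. Thus $|\chi(w)|=\sigma_0$ almost everywhere on $\{\dot q(t)\ne0\}$, and the state is locked by Step 3.

Since $G\ne0$ implies $F\ne0$, all assertions now follow from Theorem \ref{thm:dich}.
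\end{proof}

If $\partial\Omega$ is smooth and $\Gamma_D$ is a union of its components, then all eigenmodes are smooth up to the boundary. Their span is dense in $H_D^1$. For every $F\ne0$, commutation therefore holds exactly when $\nu_n/\e_n^2\to\infty$. An eigenmode with a stress singularity, on the other hand, causes plastic flow at every amplitude and is damped by it. The next example shows that this can decide the matter.

\begin{example}[Antiplane shear on a sector]\label{ex:sector}
Let $\Omega=\{0<r<1,\ 0<\varphi<\Theta\}\subset\R^2$ in polar coordinates, with $\Theta\in(0,2\pi)$. Take $u\in H_0^1(\Omega)$, $q\in L^2(\Omega;\R^2)$ and $\|x\|^2=\int_\Omega|\nabla u-q|^2+\alpha|q|^2$. Theorem \ref{thm:plast} holds with $\nabla$ in place of $\dev e$. The proof is the same, except that Steps 3 and 4 become shorter, since $\nabla u=0$ implies $u=0$.

Let $U\subset L^2(\Omega)$ consist of the forces $f(r)\sin(\pi\varphi/\Theta)$, so that $F$ is the $L^2$-projection onto $U$. For an eigenfunction $\phi$ we have $F\phi=c\,J_{\pi/\Theta}(\omega r)\sin(\pi\varphi/\Theta)$, where the Bessel function behaves like $r^{\pi/\Theta}$ at the origin. If $\nabla\phi$ is bounded, then $\phi$ and $F\phi$ are $O(r)$. For $\Theta>\pi$ this forces $c=0$. For $\Theta\le\pi$, the first eigenfunction lies in $U$ and has a bounded gradient. So for these loads and $\gamma<\infty$, optimal control commutes with the quasistatic limit if and only if $\Theta>\pi$.
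\end{example}

\subsection*{The fatigue model}

We return to the model of \cite{betz}. Its components decouple, so we treat the scalar case. Let $\kappa:\R\to[0,\infty)$ be Lipschitz and of class $C^2$, with $\kappa'\in L^2(\R)$. These properties follow from the hypotheses of the main theorem there. We assume in addition that $\kappa_0:=\kappa(h_0)>0$.

The viscous approximation in \cite{betz} has $C=0$, and if a mass is attached to $q$ itself, then $\Psi$ vanishes only at $0$. In both cases $G=0$ by Lemma \ref{lem:mech}(3), and \eqref{P} is the correct limit. Suppose instead that the load acts on a mass, which is joined to the damaging element by a spring of stiffness $\beta>0$:
\begin{equation}\label{eq:spring}
\begin{gathered}
\e^2\ddot u+\nu\dot u+\beta(u-q)=\ell,\\
\beta(u-q)-\alpha q-\kappa(h_0+\HH(q))\in\vartheta\e\dot q+N_{[0,\infty)}(\dot q),
\end{gathered}
\end{equation}
where $\vartheta\ge0$. This is \eqref{eq:dyn} for $x=(u,q)\in\R^2$ with
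\begin{gather*}
\|x\|^2=\beta(u-q)^2+\alpha q^2,\qquad Cx=u,\qquad Qx=q,\\
(B\ell,x)=\ell u,\qquad(k(h),x)=(\kappa(h_0+h)-\kappa_0)\,q,
\end{gather*}
and with $\Psi(x)=\kappa_0q+\frac\vartheta2q^2$ for $q\ge0$ and $\Psi(x)=\infty$ otherwise. After elimination of $u$, the rate independent system \eqref{eq:ri} reads
\begin{equation}\label{eq:betz}
\ell-\alpha q-\kappa(h_0+\HH(q))\in N_{[0,\infty)}(\dot q),\qquad q(0)=0.
\end{equation}
This is the state equation of \cite{betz}, whatever the value of $\beta$.

\begin{proposition}\label{prop:fatigue}
For \eqref{eq:spring} and $\gamma<\infty$, problem \eqref{Pg} consists in minimizing $J(q,\ell)+\frac12\|\zeta\|_{L^2}^2$ over $\ell\in H_0^1(0,T)$ and $\zeta\in L^2(0,T;\R^2)$, subject to $q(0)=0$, $a(0)=0\in\R^2$ and
\begin{equation}\label{eq:amp}
\begin{gathered}
\ell-\alpha q-\big(\kappa(h_0+\HH(q))-|a|\big)\in N_{[0,\infty)}(\dot q),\\
\dot a+\tfrac\gamma2\,a+\beta\dot q\;\partial|\cdot|(a)\ni\zeta/\sqrt2.
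\end{gathered}
\end{equation}
If $\gamma=0$ and $\Phi=\frac12|q(T)-q_d|^2$ with $q_d>0$, then
\[
\min\eqref{P}\ge\tfrac12\min\{q_d,\kappa_0\}^2\quad\text{for all }T>0,\qquad\min(\mathrm P_0)\to0\quad\text{as }T\to\infty.
\]
\end{proposition}

\begin{proof}
For $z=(w_1,w_2,p)$ we use the coordinates $a:=(\beta(w_1-w_2),\sqrt\beta\,p)$ and $r:=\alpha w_2$, in which $\|z\|^2=|a|^2/\beta+r^2/\alpha$. By Lemma \ref{lem:mech}(1), an undamped motion has constant $r$ and satisfies
\[
\dot a_1=\sqrt\beta\,a_2,\qquad\dot a_2=-\sqrt\beta\,a_1,\qquad a_1-r\le\kappa_0.
\]
Conversely, every such motion is a periodic orbit of $A$. Hence $\KK=\{|a|\le\kappa_0+r\}$, the group rotates $a$, and $Y_0$ is the $r$-axis. Since $\BB^\star z=-a_1/\beta-r/\alpha$, formula \eqref{eq:G} gives $G=P_1/(2\beta)$ and $\overline L=P_1/2$. Only the component of $\zeta$ in the range of $P_1$ matters, and we identify this range isometrically with $\R^2$. The $a$-coordinate of $G^{1/2}\zeta$ is then $\zeta/\sqrt2$.

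The formula for $q$ in \eqref{eq:lim} reads $\kappa_0+r=\alpha q+\kappa(h_0+h)-\ell$. At a boundary point of $\KK$, the normal cone consists of the vectors with coordinates $s\,(\beta d,-\alpha)$, where $s\ge0$ and $d\in\partial|\cdot|(a)$. The $r$-component of \eqref{eq:lim} gives $s=\dot q$. This proves \eqref{eq:amp}.

Every load satisfies $\ell(t)^2=2\int_0^t\ell\dot\ell\le\|\ell\|_{H^1}^2$. If $\|\ell\|_{H^1}\le\kappa_0$, the solution of \eqref{eq:betz} is therefore $q\equiv0$. This gives the lower bound for \eqref{P}.

In $(\mathrm P_0)$ we choose $\ell=0$, $q(t)=q_d\,(2t/T-1)^+$, $a=(\rho,0)$ and $\zeta=\sqrt2\,(\dot\rho+\beta\dot q,0)$, where
\[
\rho(t):=\frac{2\kappa_0t}{T}\ \text{ on }[0,T/2],\qquad\rho:=\alpha q+\kappa(h_0+\HH(q))\ \text{ on }[T/2,T].
\]
Then \eqref{eq:amp} holds and $q(T)=q_d$. On $[T/2,T]$ we substitute $h=\HH(q)(t)$, so that $dh=q\,dt$ and $q=2\sqrt{q_dh/T}\le q_d$. This yields
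\[
\tfrac12\|\zeta\|_{L^2}^2\le\frac{2\kappa_0^2+4(\alpha+\beta)^2q_d^2}{T}+2\int_0^\infty\kappa'(h_0+h)^2\min\Big\{q_d,\,2\sqrt{q_dh/T}\Big\}\,dh.
\]
The right-hand side tends to zero as $T\to\infty$, by dominated convergence.
\end{proof}

\begin{remark}
In the last situation, let $T$ be large. Then every limit $(\ell,q)$ of almost optimal pairs has $\max|\ell|<\kappa_0$, while $q(T)$ is close to $q_d$. The damage reaches nearly its target although the limit load never attains the initial toughness. Such a pair does not solve \eqref{eq:betz}, so no optimality system for \eqref{P} can describe it. The internal viscosity $\vartheta\e\dot q$ does not prevent this, because it is inactive while the vibration builds up.
\end{remark}

\begin{remark}
Our arguments use that the energy is quadratic and that the history enters as an additional force. They do not cover models in which damage changes the stiffness, and with it the frequencies of the undamped motions.
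\end{remark}

\end{document}
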